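# The Tapia Indicators without Strict Complementarity, Feasibility or Centrality

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Bakry, Tapia and Zhang proved that the Tapia indicators converge on degenerate monotone linear complementarity problems when the iterates are feasible and stay near the central path. We show that their hypotheses can hold only if no index or every index is degenerate, and we remove the feasibility and centrality assumptions. Let the matrix be sufficient, the steplengths bounded away from zero, and the centering target negligible compared with the smallest complementarity product. Then, from any positive starting point, each index obeys a dichotomy. Either its indicators converge to the values that identify its place in the optimal partition, or they oscillate and its complementarity product decays abnormally fast. The second alternative can occur. A single weakly central iterate excludes it, provided the target is small from then on. When all indices are identified and at least one is nondegenerate, the primal-dual indicators of the degenerate indices also converge.

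**Keywords:** Interior-point methods, Tapia indicator, strict complementarity, sufficient matrix.

**Abbreviated Title:** The Tapia Indicators without Centrality.

**AMS subject classifications:** 65K05, 90C33, 90C51.

## 1 Introduction

We study the linear complementarity problem

$$\text{find } z=(x,y)\in\mathbf R^n\times\mathbf R^n\ \text{ with }\ y=Mx+q,\quad z\ge 0,\quad x^Ty=0. \tag{1.1}$$

Its solutions are the nonnegative zeros of $F(z)=(Mx-y+q,\ XYe)$, where $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$ and $e=(1,\dots,1)^T$. Throughout, $M$ is *sufficient*. By Väliaho [18], this means that for some $\kappa\ge0$

$$\xi^TM\xi\ \ge\ -4\kappa\sum_{i}\max\{0,\xi_i(M\xi)_i\}\qquad\text{for all }\xi\in\mathbf R^n. \tag{1.2}$$

Monotone problems have $\kappa=0$. The principal minors of $M$ are nonnegative [9], and (1.2) implies *column sufficiency*: if $\xi_i(M\xi)_i\le0$ for all $i$, then all these products vanish.

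Suppose that the solution set $\mathcal S$ is nonempty. Let $\mathcal B$ be the set of $i$ with $x_i>0$ at some solution, $\mathcal N$ the set of $i$ with $y_i>0$ at some solution, and $\mathcal J$ the set of remaining, *degenerate*, indices. Column sufficiency, applied to the difference of two solutions, shows that $\mathcal S$ is convex and that these sets form a partition, the *optimal partition*. Hence some solution has $x_{\mathcal B}>0$ and $y_{\mathcal N}>0$. Such a solution is *maximally complementary*.

The indicators of Tapia [17] are meant to reveal this partition. Their convergence for linear programming was studied in [4]. Building on Monteiro and Wright [12], El-Bakry, Tapia and Zhang [3] treated $\mathcal J\neq\emptyset$. They left open infeasible iterates, and the convergence of the primal-dual indicator on $\mathcal J$. Mizuno [11] later estimated the partition within an infeasible method, and Sturm [16] studied convergence and error bounds for three Tapia-type indicators. Degenerate sufficient problems were treated by Potra and Sheng [13] and by Stoer, Wechs and Mizuno [15]. As far as we know, all these analyses of the degenerate case keep the iterates in a neighborhood of the central path.

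Two other lines of work are related. Facchinei, Fischer and Kanzow [6] identify zero variables by error bounds instead of indicators. The ratio $1/2$ also appears in the local theory of Newton's method at singular roots [7, 8], which requires a regularity condition and a start in a special domain.

Centrality is a serious restriction for the Newton iteration of [3]. Degenerate and nondegenerate complementarity products decay at different rates, so its iterates must leave the neighborhood whenever both kinds are present (Corollary 3.2).

Our main result, Theorem 3.1, assumes neither centrality nor feasibility. It requires only that the steplengths be bounded away from zero and that the centering target be negligible compared with the smallest product. Under these conditions, an indicator that converges always has the correct limit. An indicator can fail to converge only if its product decays abnormally fast. The proof rests on a componentwise bound for the Newton system that holds on the whole positive orthant.

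Section 2 describes the algorithm and the indicators. Section 3 contains the convergence results, Section 4 gives examples, and Section 5 concludes.

## 2 The Algorithm and Indicators

For $z>0$ write

$$r=y-Mx-q,\quad w_i=x_iy_i,\quad a_i=\max(x_i,y_i),\quad b_i=\min(x_i,y_i),\quad \phi=\|F(z)\|_1 .$$

**Algorithm 2.1 (Primal-Dual Interior-Point Method)** *Given any $z^0>0$, for $k=0,1,\dots$:*

1. *Choose $\sigma_k\in[0,1)$ and set the target $\mu_k=\sigma_k(x^k)^Ty^k/n$.*
2. *Solve $F'(z^k)\Delta z^k=-F(z^k)+\mu_k(0,e)$.*
3. *Choose $\tau_k\in(0,1)$ and set $\alpha_k=\min(1,\tau_k\hat\alpha_k)$, where $\hat\alpha_k=\sup\{\alpha\le2: z^k+\alpha\Delta z^k>0\}$.*
4. *Set $z^{k+1}=z^k+\alpha_k\Delta z^k$.*

Step 2 is well defined because column sufficiency makes $MX+Y$ nonsingular. The Newton point $\hat z=z+\Delta z$ is characterized by

$$\hat y=M\hat x+q,\qquad \frac{\hat x_i}{x_i}+\frac{\hat y_i}{y_i}=1+\frac{\mu}{w_i}\quad(i=1,\dots,n). \tag{2.1}$$

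**The primal-dual indicator** of index $i$ is $x_i^k/y_i^k$.

**The Tapia indicators**, in their full-step form, are $T(x_i^k)=\hat x_i^k/x_i^k$ and $T(y_i^k)=\hat y_i^k/y_i^k$. They determine the ratios of successive iterates:

$$\frac{x_i^{k+1}}{x_i^k}=1-\alpha_k+\alpha_kT(x_i^k),\qquad \frac{y_i^{k+1}}{y_i^k}=1-\alpha_k+\alpha_kT(y_i^k). \tag{2.2}$$

Also $r^{k+1}=(1-\alpha_k)r^k$.

Put $t_i=1,\ \tfrac12,\ 0$ for $i$ in $\mathcal B,\ \mathcal J,\ \mathcal N$ respectively, and

$$E_i=\max\{|T(x_i)-t_i|,\ |T(y_i)-(1-t_i)|\}.$$

We call $i$ *identified* if $E_i^k\to0$. For an identified index, (2.2) gives

$$\frac{w_i^{k+1}}{w_i^k}=\begin{cases}1-\alpha_k+o(1)& i\in\mathcal B\cup\mathcal N,\\ (1-\alpha_k/2)^2+o(1)& i\in\mathcal J.\end{cases} \tag{2.3}$$

The assumptions of [3] are

**(A1)** $(x^k)^Ty^k\to0$.

**(A2)** $\min_iw_i^k\ge\gamma\,(x^k)^Ty^k$ for all $k$ and some $\gamma>0$.

We recall the result of [3] for comparison only.

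**Proposition 2.1 (El-Bakry–Tapia–Zhang)** *Let $M$ be positive semidefinite and $r^0=0$. Assume (A1), (A2), $\sigma_k\to0$ and $\alpha_k\to\bar\alpha>0$. Then $x_i^{k+1}/x_i^k\to1-\bar\alpha+\bar\alpha t_i$ for every $i$. If $\mathcal J\ne\emptyset$ and $\bar\alpha=1$, then $(x^k)^Ty^k$ has $Q_1$-factor $1/4$.*

Our assumptions are

**(B1)** $s_k:=\mu_k/\min_iw_i^k\to0$.

**(B2)** $\underline\alpha:=\inf_k\alpha_k>0$.

Both follow from the hypotheses of Proposition 2.1. Condition (B1) does not restrict the position of the iterates, since it can always be enforced in Step 1. By (2.1), it is necessary if all indices are to be identified.

## 3 Convergence in the Absence of Strict Complementarity and Centrality

The letter $C$ denotes constants independent of the point and of $k$. A minimum over the empty set is $+\infty$.

The first lemma sharpens, up to a constant, the usual scaled estimate (3.2) below; see [9], and [10] for its exact operator-norm form. Expanding in subdeterminants to obtain bounds independent of a diagonal scaling is an idea from weighted least squares [1, 14]. Condition numbers of sufficient matrices are studied in [5].

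**Lemma 3.1** *There is a constant $C$, depending only on $M$, such that for every $z>0$ the matrix $Q=(MX+Y)^{-1}Y$ satisfies*

$$|Q_{ij}|+|(I-Q)_{ij}|\ \le\ \frac{C\,w_j}{a_ib_j+a_jb_i}\ \le\ C\min\Big\{\frac{a_j}{a_i},\frac{b_j}{b_i}\Big\}. \tag{3.1}$$

**Proof:** The second inequality is immediate. Let $e_j$ be the $j$th unit vector, $u=Qe_j$ and $\xi=Xu$. Then $M\xi=Y(e_j-u)$. So $\xi_l(M\xi)_l=-w_lu_l^2$ for $l\ne j$, and $\xi_j(M\xi)_j=w_ju_j(1-u_j)$. Column sufficiency gives $0\le u_j\le1$, which settles $i=j$. For $i\neq j$, (1.2) gives

$$|Q_{ij}|\le c\sqrt{w_j/w_i},\qquad c=\sqrt{\kappa+1/4}. \tag{3.2}$$

Fix $i\ne j$. Let $m(S)$ be the principal minor of $M$ on $S$, with $m(\emptyset)=1$. For $S\subseteq R:=\{1,\dots,n\}\setminus\{i,j\}$ put $P_S=\prod_{l\in S}x_l\prod_{l\in R\setminus S}y_l$. Column $l$ of $MX+Y$ is $x_lMe_l+y_le_l$. Hence $\det(MX+Y)=\sum_SP_SD_S$, where

$$D_S=m(S\cup\{i,j\})\,x_ix_j+m(S)\,y_iy_j+m(S\cup\{i\})\,x_iy_j+m(S\cup\{j\})\,y_ix_j\ \ge 0.$$

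In Cramer's rule for $Q_{ij}$, column $i$ is replaced by $y_je_j$. Column $j$ may then be replaced by $x_jMe_j$. Thus

$$Q_{ij}=w_j\,\frac{\sum_Sn_SP_S}{\sum_SP_SD_S},$$

with coefficients $n_S$ that depend only on $M$.

Insert this in (3.2) and clear denominators. Let $(x_l,y_l)$ tend to $(1,0)$ for $l\in S$ and to $(0,1)$ for $l\in R\setminus S$. We obtain

$$|n_S|\sqrt{x_iy_ix_jy_j}\le cD_S\qquad\text{for all }x_i,y_i,x_j,y_j>0 .$$

Suppose $n_S\ne0$. We claim that the first two coefficients of $D_S$ are both positive, or the last two are. Otherwise one of the four variables divides $D_S$. Setting that variable to $h$ and the others to $1$ gives $|n_S|\sqrt h=O(h)$ as $h\to0$, a contradiction.

Let $m_0$ be the least positive principal minor. Whenever $n_S\neq0$, the claim gives

$$D_S\ge m_0\min\{x_ix_j+y_iy_j,\ x_iy_j+y_ix_j\}=m_0(a_ib_j+a_jb_i).$$

Comparing the numerator and denominator of $Q_{ij}$ term by term proves (3.1). ∎

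We shall need partitions that are not yet known to be optimal. For any partition $(B,N,J)$ and any $z>0$ put

$$\epsilon=\|(r,x_N,y_B)\|_\infty,\qquad \delta=\max\{\epsilon,\|z_J\|_\infty\},$$

$$\lambda=\min\{x_i\ (i\in B),\ y_i\ (i\in N)\},\qquad \eta=\min_{j\in J}b_j ,$$

where $z_J=(x_J,y_J)$. Define $t_i$ and $E_i$ relative to this partition. Call the partition *consistent* if the linear system

$$y=Mx+q,\qquad x_{N\cup J}=0,\qquad y_{B\cup J}=0 \tag{3.3}$$

has a solution, regardless of sign. The optimal partition is consistent.

The residual of an inconsistent linear system is bounded away from zero, and there are finitely many partitions. So there is $\delta_0>0$ such that a partition is consistent whenever $\delta<\delta_0$ at some point.

**Lemma 3.2** *Let $(B,N,J)$ be consistent. Let $z>0$ satisfy $x_B\ge y_B$ and $y_N\ge x_N$, and let $\mu\ge0$. Put $s=\mu/\min_lw_l$ and $c_i=\min\{s,\ \mu/(b_i\min_la_l)\}$. Then, with $C$ depending only on $M$,*

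$$E_i\le C(\delta/a_i+c_i)\qquad\text{for } i\in B\cup N. \tag{3.4}$$

*If $\delta\le\lambda$, then also*

$$E_i\le C(\epsilon/b_i+c_i)\qquad\text{for } i\in J. \tag{3.5}$$

**Proof:** Take any $\tilde z$ with $\tilde y=M\tilde x+q$, and put $g_j=1-\tilde x_j/x_j-\tilde y_j/y_j$. By (2.1),

$$X^{-1}(\hat x-\tilde x)=Q(g+\mu w^{-1}),\qquad Y^{-1}(\hat y-\tilde y)=(I-Q)(g+\mu w^{-1}),$$

where $w^{-1}$ has components $1/w_j$. Since $a_ib_j+a_jb_i\ge\max\{2\sqrt{w_iw_j},\,a_jb_i\}$, Lemma 3.1 bounds the contribution of $\mu w^{-1}$ to component $i$ by $Cc_i$. Therefore

$$\Big|T(x_i)-\frac{\tilde x_i}{x_i}\Big|+\Big|T(y_i)-\frac{\tilde y_i}{y_i}\Big|\le C\Big(c_i+\min\Big\{\frac{\max_ja_j|g_j|}{a_i},\ \frac{\max_jb_j|g_j|}{b_i}\Big\}\Big). \tag{3.6}$$

The point $z$ has residual $\delta$ in the consistent system (3.3). So (3.3) has a solution $\bar z$ with $\|z-\bar z\|\le C\delta$. Take $\tilde z=\bar z$.

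- For $j\in B$ we have $a_j|g_j|=|x_j-\bar x_j|\le C\delta$, and similarly for $j\in N$.
- For $j\in J$ we have $g_j=1$ and $a_j\le\delta$.

For $i\in B\cup N$, the pair $(\bar x_i/x_i,\bar y_i/y_i)$ is within $C\delta/a_i$ of $(t_i,1-t_i)$. Hence (3.6) gives (3.4).

In the same way there is a point $z'$ with $y'=Mx'+q$, $x'_N=0$, $y'_B=0$ and $\|z-z'\|\le C\epsilon$. Take $\tilde z=(\bar z+z')/2$.

- For $j\in J$, both $\tilde x_j/x_j$ and $\tilde y_j/y_j$ are within $C\epsilon/b_j$ of $1/2$. So $b_j|g_j|\le C\epsilon$.
- For $j\in B\cup N$ we have $|g_j|\le C\delta/\lambda\le C$ and $b_j\le\epsilon$.

Now (3.6) gives (3.5). ∎

The next error bounds are of a standard type (compare [11, 12]). We include the proof because no neighborhood is available. When $\mathcal S\neq\emptyset$, let

$$L=\{(\xi_{\mathcal J},(M\xi)_{\mathcal J}):\ \xi_{\mathcal N}=0,\ (M\xi)_{\mathcal B}=0\}.$$

**Lemma 3.3** *Let $\mathcal S\ne\emptyset$. For the optimal partition, every iterate of Algorithm 2.1 satisfies*

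$$\epsilon\le C\phi,\qquad \mathrm{dist}(z_{\mathcal J},L)\le C\epsilon,\qquad \delta\le C(\phi+\sqrt\phi).$$

*Here $C$ depends only on $M,q,z^0$, and only on $M,q$ if $r^0=0$.*

**Proof:** Let $z^*$ be maximally complementary. Write $r=\nu r^0$ with $\nu\in[0,1]$, taking $\nu=0$ if $r^0=0$. Then $\nu\le C\phi$.

The point $\check z=\nu z^0+(1-\nu)z^*$ satisfies $y-\check y=M(x-\check x)$ and $\check x^T\check y\le C\nu$. Moreover $(x_i-\check x_i)(y_i-\check y_i)\le w_i+\check x_i\check y_i$. So (1.2) gives

$$x^T\check y+\check x^Ty\le(1+4\kappa)(x^Ty+\check x^T\check y)\le C\phi .$$

As $\check x_{\mathcal B}$ and $\check y_{\mathcal N}$ are bounded away from zero, $\epsilon\le C\phi$.

The second bound holds because $(z'-z^*)_{\mathcal J}\in L$, with $z'$ as in the previous proof.

For the third, suppose $(u,v)\in L$ is nonnegative and complementary, and let $\xi$ represent it. Then $z^*+h(\xi,M\xi)\in\mathcal S$ for small $h>0$. So $(u,v)=0$ by the definition of $\mathcal J$. Thus, on the nonnegative orthant, the continuous and positively homogeneous function

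$$\mathrm{dist}((u,v),L)+\|\min(u,v)\|$$

vanishes only at $0$. By compactness it dominates a multiple of the norm. Hence $\|z_{\mathcal J}\|\le C(\epsilon+\sqrt\phi)$. ∎

To state the main result, put

$$\rho_k=\prod_{l<k}(1-\alpha_l/2),\qquad \nu_k(\omega)=\prod_{l<k}(1-\alpha_l+\omega).$$

**Theorem 3.1** *Let $M$ be sufficient. Let $\{z^k\}$ be generated by Algorithm 2.1 from any $z^0>0$, and assume (B1) and (B2). Then $\mathcal S\ne\emptyset$ and $\phi_k\to0$, and each index $i$ satisfies exactly one of the following.*

*(a) The index is identified. That is, $T(y_i^k)\to1-t_i$ and*

$$\lim_{k\to\infty}T(x_i^k)=\begin{cases}0& i\in\mathcal N,\\ 1/2& i\in\mathcal J,\\ 1& i\in\mathcal B.\end{cases}$$

*(b) We have $\limsup_kT(x_i^k)-\liminf_kT(x_i^k)\ge1/2$, and $x_i^ky_i^k=O(\rho_k\nu_k(\omega))$ for every $\omega>0$.*

**Proof:** We use the following consequence of (2.2). If the indicator of a variable is within $1/10$ of $1$, of $1/2$, or of $0$, then a step of length $\alpha$ multiplies that variable by a factor that is, respectively,

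$$\text{at least }1-0.1\alpha,\qquad\text{in }[1-0.6\alpha,\ 1-0.4\alpha],\qquad\text{at most }1-0.9\alpha. \tag{3.7}$$

Note also that, for $\alpha\in(0,1]$,

$$\frac{1-0.4\alpha}{1-0.1\alpha}\le1-0.3\alpha,\qquad \frac{1-0.9\alpha}{1-0.6\alpha}\le1-0.3\alpha. \tag{3.8}$$

*Step 1: decay of the residual.* By (2.1), the two positive ratios in (2.2) have sum at most $2-\alpha_k+s_k$. So $w_i^{k+1}\le(1-\alpha_k/2+s_k/2)^2w_i^k$. The vector $r^k$ decays at least as fast. Hence

$$\phi_k\le\phi_0R_k^2,\qquad R_k:=\prod_{l<k}(1-\alpha_l/2+s_l/2)=\rho_k\exp(o(k)).$$

For large $k$ we have $R_{k+1}\le(1-0.4\alpha_k)R_k$. In particular $\phi_k\to0$.

*Step 2: pairs with a dominant variable.* At iterate $k$, use the partition with $B=\{i:x_i^k\ge y_i^k\}$ and $J=\emptyset$. For large $k$ it has $\delta\le\sqrt{\phi_k}<\delta_0$, so it is consistent. By (3.4), in each pair the indicator of the larger variable differs from $1$, and that of the smaller variable differs from $0$, by at most

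$$C\big(\sqrt{\phi_k}/a_i^k+s_k\big)\le C'\big(R_k/a_i^k+s_k\big). \tag{3.9}$$

Suppose $a_i^k/R_k$ is unbounded. Choose $k$ so late that the preceding estimates hold from then on, with $C's_l\le1/20$ for $l\ge k$, and such that $C'R_k/a_i^k\le1/20$. By (3.7), the larger variable remains the larger. By (3.8), $R_k/a_i^k$ is multiplied by at most $1-0.3\alpha_k$.

By induction this continues forever. So $R_k/a_i^k\to0$, and the two indicators converge to $1$ and $0$. Put such an $i$ in $B$ if $x_i^k$ is eventually the larger variable, and in $N$ otherwise. Let $J$ consist of the other indices, so that $a_j^k=O(R_k)$ for $j\in J$. This partition is fixed for the rest of the proof.

*Step 3: the indices in $B\cup N$ satisfy (a).* We have $\delta_k=O(R_k)$ and $\delta_k/\lambda_k\to0$. So the partition is consistent. For large $k$, a solution $\bar z$ of (3.3) within $C\delta_k$ of $z^k$ has $\bar x_B>0$ and $\bar y_N>0$. Thus $\bar z\in\mathcal S$, $B\subseteq\mathcal B$ and $N\subseteq\mathcal N$.

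Moreover $\epsilon_{k+1}\le(1-\alpha_k+o(1))\epsilon_k$. Hence

$$\epsilon_k=O(\nu_k(\omega))\quad\text{for every }\omega>0. \tag{3.10}$$

*Step 4: indices $j\in J$ with $\liminf_k\epsilon_k/b_j^k=0$.* By (3.5), both indicators of $j$ are within $C(\epsilon_k/b_j^k+s_k)$ of $1/2$ for large $k$. Choose a late $k$ at which $C\epsilon_k/b_j^k\le1/20$. By (3.7) and (3.8), the quotient $\epsilon_k/b_j^k$ is multiplied by at most $1-0.3\alpha_k$ at this step and, inductively, at all later ones. So both indicators converge to $1/2$.

Consequently $b_j^k=\rho_k\exp(o(k))$. If $j$ belonged to $\mathcal B\cup\mathcal N$, Lemma 3.3 would give $b_j^k\le C\phi_k\le\rho_k^2\exp(o(k))$. This is impossible because $\rho_k$ decays geometrically. Hence $j\in\mathcal J$, and (a) holds.

*Step 5: the remaining $j\in J$.* Here $b_j^k=O(\epsilon_k)$, so $w_j^k=O(R_k\epsilon_k)$. Applying (3.10) with $\omega/2$ gives the bound in (b).

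Let $t_-$ and $t_+$ be the lower and upper limits of $T(x_j^k)$. They are finite by (2.1), (2.2) and (B2). Recall that $T(x_j^k)+T(y_j^k)\to1$.

If $t_->1/2$, then $x_j^k/R_k\to\infty$. If $t_+<1/2$, then $y_j^k/R_k\to\infty$. Both contradict $j\in J$, so $t_-\le1/2\le t_+$.

If $t_->0$ and $t_+<1$, then for some $\omega>0$ both variables are eventually multiplied by at least $1-\alpha_k+\omega$ at each step. This contradicts $b_j^k=O(\nu_k(\omega/2))$. So $t_-\le0$ or $t_+\ge1$, and (b) follows.

The two alternatives clearly exclude each other. ∎

**Corollary 3.1** *Assume (B1) and (B2).*

1. *If $T(x_i^k)$ converges, then $i$ is identified.*
2. *If $\sup_k\alpha_k<1$, then $i$ is identified if and only if $\limsup_k\,(w_i^k/\nu_k(0))^{1/k}\ge1$.*
3. *If $\alpha_k\to1$, then $j\in\mathcal J$ is identified if and only if $w_j^k$ does not converge R-superlinearly.*

**Proof:** Part 1 is immediate. In Part 2, (2.3) makes the upper limit at least $1$ in case (a). In case (b) it is at most $1-\underline\alpha/2$. In Part 3, $(w_j^k)^{1/k}$ tends to $1/4$ in case (a) and to $0$ in case (b). ∎

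The next result needs a weak form of centrality at one iterate only. It also yields (B2) as a conclusion.

**Proposition 3.1** *Let $\mathcal S\neq\emptyset$. There is $\Gamma\ge1$, depending only on $M,q,z^0$ (only on $M,q$ if $r^0=0$), with the following property. Assume (B1) and $\inf_k\tau_k>0$, and suppose that for some $k_0$*

$$\min_iw_i^{k_0}\ge\Gamma\phi_{k_0}^{3/2}\qquad\text{and}\qquad s_k\le1/\Gamma\ \text{ for all }k\ge k_0 .$$

*Then (B2) holds, every index is identified, and $\alpha_k\ge\tau_k-o(1)$.*

**Proof:** Use the optimal partition and put $\Theta=\delta/\lambda+\epsilon/\eta$. The definitions give $\Theta\le2\epsilon\delta/\min_iw_i$. Since $\min_iw_i\le\phi$, we have $\phi_{k_0}\le1$. So Lemma 3.3 gives $\Theta_{k_0}\le C/\Gamma$.

Whenever $\Theta\le1$, Lemma 3.2 applies and gives $E:=\max_iE_i\le C(\Theta+s)$. For $\Gamma$ large enough, $E\le1/10$ at $k_0$. Then (3.7) and (3.8) give $\Theta_{k+1}\le(1-0.3\alpha_k)\Theta_k$ for $k=k_0$, and by induction for all $k\geq k_0$.

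All indicators are at least $-E$, so $\alpha_k\ge\tau_k/(1+E^k)$. Hence (B2) holds, $\Theta_k\to0$ and $E^k\to0$. ∎

**Remarks:**

- The condition on $z^{k_0}$ holds, with $k_0=0$, at every strictly feasible start that satisfies the inequality in (A2) and has a small enough gap. No restriction is placed on the position of later iterates.
- Under (B1) and (B2), all indices are identified if $\limsup_k\min_iw_i^k/\phi_k^{3/2}=\infty$. Indeed, $\tau_k\ge\alpha_k/2$. Together with (2.2) and Proposition 3.2 below, this contains Proposition 2.1.

**Corollary 3.2** *If $r^0=0$, $\sigma_k\to0$, and (A2) and (B2) hold, then $\mathcal J=\emptyset$ or $\mathcal J=\{1,\dots,n\}$.*

**Proof:** Condition (B1) holds, so all indices are identified by the last remark. If $i\notin\mathcal J$ and $j\in\mathcal J$, then (2.3) and $(1-\alpha_k/2)^2-(1-\alpha_k)\ge\underline\alpha^2/4$ give $w_i^k/w_j^k\to0$. This contradicts (A2). ∎

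The corollary does not affect estimates made at a single central point, or methods that restore centrality between Newton steps. We turn to rates of convergence.

**Proposition 3.2** *Assume (B1) and (B2), and let $\alpha_-=\liminf_k\alpha_k$.*

1. *If $i\in\mathcal B\cup\mathcal N$ is identified, then $E_i^k\le C(\sqrt{\phi_k}/a_i^k+s_k)$ for large $k$.*
2. *If some index of $\mathcal J$ is identified, then $\phi_{k+1}/\phi_k-(1-\alpha_k/2)^2\to0$, and the same holds for the gap $(x^k)^Ty^k$. Otherwise $\phi_k=O(\nu_k(\omega))$ for every $\omega>0$. Thus, if $\alpha_k\to1$, the convergence of $\phi_k$ is either Q-linear with factor exactly $1/4$ or R-superlinear.*
3. *If all indices are identified and $\mathcal B\cup\mathcal N\ne\emptyset$, then for $j\in\mathcal J$*

$$\limsup_k\,(E_j^k)^{1/k}\le\frac{1-\alpha_-}{(1-\alpha_-/2)^2}<1,$$

*and $x_j^k/y_j^k$ converges to a positive finite limit. In particular, $E_j^k\to0$ R-superlinearly if $\alpha_k\to1$.*

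**Proof:** Part 1 is (3.9).

For Part 2, the products of identified indices in $\mathcal J$ are $\rho_k^2\exp(o(k))$ and obey (2.3). All other products, and $r^k$, are $O(\nu_k(\omega))$ by (2.3) and Theorem 3.1. These terms are negligible compared with the former when $\omega<\underline\alpha^2/4$.

In Part 3, the partition built in the proof of Theorem 3.1 is the optimal one. For large $k$, (3.5) gives $E_j^k\le C(\epsilon_k/\eta_k+\mu_k/\eta_k^2)$. For any $i\in\mathcal B\cup\mathcal N$ we have $\mu_k\le s_kw_i^k=O(\nu_k(\omega))$. With (3.10) and $\eta_k=\rho_k\exp(o(k))$, this yields

$$E_j^k\le\nu_k(\omega)\rho_k^{-2}\exp(o(k))\qquad\text{for every }\omega>0.$$

The stated bound follows, because $(1-\alpha)/(1-\alpha/2)^2$ decreases on $[0,1]$. In particular $\sum_kE_j^k<\infty$. By (2.2), both $x_j^k/\rho_k$ and $y_j^k/\rho_k$ converge to positive finite limits. ∎

Rules such as $\sigma_k=\|F(z^k)\|^p$, used in the experiments of [3], need not satisfy (B1). The next theorem requires only $\sigma_k\to0$, at the price of two other hypotheses.

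**Theorem 3.2** *Let $\mathcal J\ne\emptyset$. Assume (B2) and $\sigma_k\to0$, and suppose that*

1. *$z^k$ converges to a maximally complementary solution;*
2. *$\limsup_k\ \min_{j\in\mathcal J}w_j^k/\phi_k>0$.*

*Then every $j\in\mathcal J$ is identified, $x_j^k/y_j^k$ converges to a positive finite limit, and $\phi_{k+1}/\phi_k-(1-\alpha_k/2)^2\to0$.*

*If, in addition, $\alpha_k\to\bar\alpha$ and $\sigma_k=c\|F(z^k)\|^p$ for some norm and some $c,p>0$, then*

$$\lim_{k\to\infty}\frac{x_i^{k+1}}{x_i^k}=\max\{1-\bar\alpha,\ (1-\bar\alpha/2)^{2p+2}\}\qquad\text{for }i\in\mathcal N .$$

**Proof:** Put

$$m=|\mathcal J|,\quad \pi_k=\sum_{j\in\mathcal J}w_j^k,\quad \psi_k=\phi_k-\pi_k,\quad \zeta^k=w_{\mathcal J}^k/\pi_k,\quad \beta_k=1-\alpha_k/2 .$$

For $i\in\mathcal N$ we have $y_i^{k+1}/y_i^k\to1$. So (2.1) and (2.2) give

$$\frac{x_i^{k+1}}{x_i^k}=1-\alpha_k+\frac{\alpha_k\mu_k}{w_i^k}+o(1),\qquad w_i^{k+1}=(1-\alpha_k+o(1))w_i^k+(\alpha_k+o(1))\mu_k. \tag{3.11}$$

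By symmetry, the second relation also holds for $i\in\mathcal B$.

*An invariant region.* Choose $\gamma\in(0,1/m]$ such that $\min_{j\in\mathcal J}w_j^k\ge\gamma\phi_k$ infinitely often. Call $k$ *good* if $\min_j\zeta_j^k\ge\gamma/4$ and $\psi_k\le\pi_k/\gamma$. The following estimates are uniform over large good $k$.

Lemma 3.3 gives $\epsilon\le C\pi$ and $\delta\le C\sqrt\pi\le\lambda$. Hence $\eta\ge\gamma\pi/(4\delta)\ge\sqrt\pi/C$. Also $\sigma\pi/n\le\mu\le C\sigma\pi$. By (3.5),

$$E_j^k\le C(\sqrt{\pi_k}+\sigma_k)\qquad(j\in\mathcal J). \tag{3.12}$$

The deviations $T(x_j^k)-1/2$ and $T(y_j^k)-1/2$ have sum $\mu_k/w_j^k$. Multiplying the two ratios in (2.2) therefore gives

$$w_j^{k+1}=\beta_k^2w_j^k+\alpha_k\beta_k\mu_k+O\big(\pi_k(\pi_k+\sigma_k^2)\big).$$

Thus $\pi_{k+1}/\pi_k=\beta_k^2+o(1)$. Put $\theta_k=m\alpha_k\mu_k/(\beta_k\pi_k+m\alpha_k\mu_k)$, which lies between $\sigma_k/C$ and $C\sigma_k$. Then

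$$\zeta^{k+1}=(1-\theta_k)\zeta^k+\theta_k\big(e/m+O(\sigma_k)\big)+O(\pi_k). \tag{3.13}$$

It follows that $\min_j\zeta_j^{k+1}\ge\min\{\min_j\zeta_j^k,\gamma/2\}-C\pi_k$. By (3.11),

$$\psi_{k+1}/\pi_{k+1}\le(1-\underline\alpha^2/4)\,\psi_k/\pi_k+o(1). \tag{3.14}$$

Start at a sufficiently late $k_0$ with $\min_{j\in\mathcal J}w_j^{k_0}\ge\gamma\phi_{k_0}$. As long as the iterations stay good, $\pi_k$ decays geometrically, so $\min_j\zeta_j^{k+1}\ge\gamma/2-C\pi_{k_0}\ge\gamma/4$. Inequality (3.14) preserves the other condition. Hence all $k\ge k_0$ are good.

Now (3.12) shows that $\mathcal J$ is identified. By (3.14), $\psi_k/\pi_k\to0$, which gives the assertion about $\phi_k$.

*The primal-dual indicator.* We have $\sum_k\pi_k<\infty$. If $\sum_k\theta_k<\infty$, the increments in (3.13) are summable. Otherwise (3.13) forces $\zeta^k\to e/m$. In both cases $\zeta^k\to\zeta^\infty>0$.

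The sequence $z_{\mathcal J}^k/\sqrt{\pi_k}$ is bounded. Its accumulation points are positive, have products $\zeta^\infty$, and lie in $L$ by Lemma 3.3. Two such points $(u,v)$ and $(u',v')$ satisfy $(u_j-u_j')(v_j-v_j')\le0$, with equality only if their $j$th pairs agree. Their difference is the $\mathcal J$-part of some $(\xi,M\xi)$ whose other products vanish. By column sufficiency the two points coincide. So the sequence converges, and so does $x_j^k/y_j^k$.

*The limit on $\mathcal N$.* The vector $F(z^k)/\pi_k$ has a nonzero limit. Hence $\mu_{k+1}/\mu_k\to\chi:=(1-\bar\alpha/2)^{2p+2}$. By (3.11), $h_k=w_i^k/\mu_k$ satisfies

$$h_{k+1}=\Big(\frac{1-\bar\alpha}{\chi}+o(1)\Big)h_k+\frac{\bar\alpha}{\chi}+o(1).$$

So $h_k\to\bar\alpha/(\chi-1+\bar\alpha)$ if $\chi>1-\bar\alpha$, and $h_k\to\infty$ otherwise. Substituting in the first relation of (3.11) completes the proof. ∎

**Remark:** Hypothesis 1 holds if the solution is unique and $\phi_k\to0$. Indeed, (3.3) for the optimal partition then has only one solution, and $\delta_k\to0$ by Lemma 3.3. By Corollary 3.2, the theorem therefore gives convergence of the primal-dual indicator on $\mathcal J$ under the hypotheses of Proposition 2.1. This answers the question left open in [3].

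## 4 Examples

**Example 4.1 (alternative (b) occurs).** We construct a positive definite problem with $\mathcal J\neq\emptyset$ on which the method, with feasible iterates, $\sigma_k=0$ and $\alpha_k=1$, converges R-quadratically. So (A2) cannot simply be deleted from Proposition 2.1. When $\hat z^k>0$, a full step results from taking $\tau_k$ near $1$.

*Three nondegenerate pairs.* Define $A$ by $(A\xi)_i=2\xi_i+3\xi_{i+1}$, with indices modulo $3$. Then $\xi^TA\xi\ge\frac12\|\xi\|_2^2$. For the problem $y=Ax+e$, the feasible Newton step is

$$x^+=Xt,\qquad t=(Y+AX)^{-1}Ax .$$

This map is analytic near $0$ and sends a small ball into itself. From $Yt=AX(e-t)$ we obtain, for small $x\ge0$,

$$x_i^+=(1+O(\|x\|))\,x_i(Ax)_i .$$

So small positive starting points give positive iterates that converge quadratically to $0$.

Each $x_1^k-x_2^k$ is an analytic function of $x^0$, and it is nonzero at $x^0=(h,0,0)$ for small $h>0$. We may therefore fix a small $x^0>0$ with $x_1^k\ne x_2^k$ for all $k$.

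We claim that $u^k=x^k/e^Tx^k$ does not converge. A limit $u$ would satisfy $(Au)_i\le u^TAu$ for all $i$, with equality where $u_i>0$.

Suppose $u$ has a zero component. By cyclic symmetry we may assume $u_3=0<u_1$. Then $(Au)_2<(Au)_1$ forces $u_2=0$, and $(Au)_3=3>2=u^TAu$, a contradiction.

Hence $u>0$, and so $u=e/3$. But $u^{k+1}$ is a smooth function of $(u^k,e^Tx^k)$ that fixes $u^k=e/3$. Its derivative in $u$ at $(e/3,0)$ is $I+A/5$ on $e^\perp$, which stretches every vector by at least $1.1$. Since $u^k\ne e/3$ for all $k$, convergence to $e/3$ is impossible. This proves the claim.

Consequently, for some $i$ and $\theta$, the sequence $f_k=\frac14(x_i^k-\theta e^Tx^k)$, with $0<\theta<1$, never vanishes and changes sign infinitely often. Write $f_k=v^Tx^k$, where $\|v\|_2\le1$.

*A degenerate pair.* Let

$$M=\begin{pmatrix}A&0\\ v^T&1\end{pmatrix},\qquad q=\begin{pmatrix}e\\0\end{pmatrix}.$$

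This matrix is positive definite, $\mathcal J=\{4\}$, and the first three pairs evolve as before. Write $x_4^k=(S_k-f_k)/2$ and $y_4^k=(S_k+f_k)/2$. Positivity means $S_k>|f_k|$, and (2.1) holds if

$$S_k=S_{k+1}+\sqrt{S_{k+1}^2-f_{k+1}^2+(f_k-f_{k+1})^2}. \tag{4.1}$$

If $S_{k+1}\ge|f_{k+1}|$, then (4.1) gives $|f_k|\le S_k\le3S_{k+1}+|f_k|$. The first inequality is strict if $S_{k+1}>|f_{k+1}|$ or $f_kf_{k+1}<0$.

Run (4.1) backwards from $S_K=|f_K|$ and let $K\to\infty$ along a diagonal subsequence. This gives an infinite solution with

$$|f_k|\le S_k\le\sum_{l\ge k}3^{l-k}|f_l|=O(\|(x_1^k,x_2^k,x_3^k)\|).$$

Sign changes occur beyond every $k$, so $S_k>|f_k|$ for all $k$. We have obtained a run of Algorithm 2.1 that satisfies (B1) and (B2) and converges R-quadratically. By Corollary 3.1, the Tapia indicator of $x_4$ does not converge.

**Example 4.2 (column sufficiency is not enough).** Let $M=\begin{pmatrix}0&1\\0&1\end{pmatrix}$, $q=0$, $x^0=y^0=e$, $\sigma_k=0$ and $\alpha_k=1$. The matrix is column sufficient, and $\hat z^k=z^k/2$. So $T(x_1^k)=1/2$ for all $k$, although $x=(1,0)$ is a solution and hence $1\in\mathcal B$.

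**Example 4.3 (the rule $\sigma_k=\|F\|^p$).** Let $M=\mathrm{diag}(1,0)$ and $q=(0,1)$. A feasible full step gives $x_1^+=x_1/2+\mu/(2x_1)$ and $x_2^+=\mu$. If $0<\sigma\le1/4$, the inequality $x_2\le x_1^2$ is preserved and $x_1^+\le5x_1/8$. So Theorem 3.2 applies to $\sigma_k=\|F(z^k)\|_2^2$ from any small feasible start with $x_2\le x_1^2$. It gives $T(x_1^k)\to1/2$, but $T(x_2^k)\to1/64$ rather than $0$.

Table 2 of [3] uses this rule, and reads the indicator of a zero variable as converging slowly to $0$. Its last four entries are:

| Iteration | 12 | 13 | 14 | 15 |
|---|---|---|---|---|
| Indicator reported in [3] | 0.016458 | 0.016060 | 0.015854 | 0.015742 |
| Difference from $1/64$ | 0.000833 | 0.000435 | 0.000229 | 0.000117 |

These values are consistent with the limit $1/64$. That test problem is nonlinear, so this is an illustration and not an application of Theorem 3.2. The run with $p=4$ in [3] stops at $1.56\times10^{-4}$, below $4^{-5}$, and does not display the corresponding limit.

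## 5 Conclusion

For sufficient matrices and under (B1) and (B2), a Tapia indicator that converges always has the correct limit, whether or not the iterates are feasible or central. Nonconvergence forces the corresponding product to decay abnormally fast. This can happen, but it is excluded by one weakly central iterate followed by small targets. Under the additional hypotheses of Proposition 3.2 or Theorem 3.2, the primal-dual indicator converges on the degenerate indices as well.

We have not shown that (B2) holds from arbitrary starting points. We also do not know whether the starting points that lead to alternative (b) always form a null set.
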